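# Completion Time in Single-Hop Channels: When Is Multi-Phase Operation Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Erkip showed that the completion time region of a two-user multi-access channel is attained by independent standard codes, one for each phase between successive completions. This paper determines how far that theorem extends among single-hop discrete memoryless channels. As in their model, codes have fixed lengths and a transmitter that has finished sends a predetermined sequence. A configuration specifies which transmitters know each message, which receivers request it, and which receiver outputs are fed back to each transmitter. We give a necessary and sufficient condition on the configuration for multi-phase operation to be optimal for all channel laws and all file sizes. The condition holds for a single receiver without feedback, with any number of arbitrarily shared messages. It also holds for two-user multi-access, broadcast and interference channels with private messages and any pattern of output feedback. It fails for three-user broadcast and interference channels, and for three-user multi-access channels with feedback. In each of these three families, we construct channels with many users on which multi-phase operation delays some user by a factor arbitrarily close to $e$.

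## I. Introduction

A capacity region describes users that always have data to send. Users with finite files leave the channel one after another, and each departure changes the rates available to the rest. The completion time region of Liu and Erkip [1] records the delivery times that can be achieved together in this situation. Their main theorem reduces this region, for a two-user discrete memoryless multi-access channel (DM-MAC), to the capacity region: an ordinary multi-access code followed by an ordinary point-to-point code is optimal. They treat two-user Gaussian broadcast channels (BC) and interference channels (IC) in the same way. They also show that a relay can invalidate the reduction, suggest that feedback or cooperation could do so too, and leave these cases open.

The reduction can fail in very simple channels. Let a transmitter have a two-bit link to receiver 1 and a one-bit link to receiver 2. One file of $2m$ bits is meant for receiver 1, and another of $2m$ bits for both receivers. The first can be delivered by time $m$ and the second by time $2m$, because the slow link can carry the second file throughout. Now require each of the two phases to use its own standard code. The first phase then delivers nothing of the second file, and the second phase delivers only half of it.

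In this paper we identify all single-hop configurations for which the reduction is always valid (Theorem 1). We allow any number of messages, any sharing of messages among transmitters, any demands, and any pattern of feedback from receivers to transmitters. For the standard channels with $K$ private messages, the answer is as follows.

| Channel | Multi-phase operation is optimal for all channel laws and file sizes |
|---|---|
| MAC without feedback | for every $K$ |
| MAC with feedback to at least one user | if and only if $K\le2$ |
| BC, with or without feedback | if and only if $K\le2$ |
| IC, with or without feedback | if and only if $K\le2$ |

Thus output feedback preserves the reduction for two users and can destroy it for three. As an application, we obtain an explicit region for the two-user Gaussian MAC with feedback, under a power constraint on each phase. We also show that the loss can be large. With many users, a factor approaching $e$ is lost on suitable BCs, ICs and MACs with feedback (Theorem 2).

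Besides [1], the closest work is that of Langberg and Effros [2]. They study general networks with individual decoding times, give an inner bound by concatenating codes, and show by example that it is not tight. Their phases may have modified demands and side information, so their scheme is richer than the one in [1] that we classify here. The example above is in the spirit of static broadcasting [3]. Variable-length multi-access codes [4] and Gaussian broadcasting with unequal finite blocklengths [5] are related but different problems.

Our question is also related to the separability of parallel channels. Separability of MACs through polymatroids is familiar from Tse and Hanly [6], and the first row of the table is an application of that idea. Parallel ICs [7], [8] and BCs [9] are known to be inseparable in general. Those results do not by themselves settle our question, because here the channel is the same in every phase, and a standard code may already combine all of its modes. The deadlines must force different phases to use the channel differently. Our converses use dependence balance [10], [11] and aligned images [12], [13]. The constant $e$ comes from online bidding [14].

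Section II gives the model and the main theorem. Section III treats one receiver and Section IV treats several. Section V studies the loss with many users, and Section VI concludes.

*Notation:* Logarithms have base 2 unless stated otherwise. We write $[K]=\{1,\dots,K\}$, $\gamma(x)=\frac12\log(1+x)$, $[x]^+=\max\{x,0\}$, $r(\Omega)=\sum_{k\in\Omega}r_k$ and $W_\Omega=(W_k)_{k\in\Omega}$. Sums of sets are Minkowski sums.

## II. Problem Formulation and Preliminaries

### A. Configurations and Constrained Codes

There are $K$ independent messages, with $W_k$ uniform on $[M_k]$. A *configuration* consists of finitely many transmitters and receivers, together with the following data:

- Transmitter $i$ knows a nonempty set $S_i\subseteq[K]$ of messages.
- Each receiver requests a nonempty set of messages.
- Each transmitter observes the past outputs of a given set of receivers. It *has feedback* if this set is nonempty.

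Every message is known to some transmitter and requested by some receiver. A *channel* for the configuration is a memoryless law from the transmitters' inputs to the receivers' outputs. Alphabets are finite, except in Corollary 3 and Section VI-B.

**Definition 1.** A *constrained code* has lengths $n_1,\dots,n_K$. Message $k$ is *active* at time $t$ if $t\le n_k$. A transmitter is *live* if it knows an active message. The input of a live transmitter is a function of the active messages it knows and of all the feedback it has received. Every other transmitter sends a predetermined symbol, which may depend on $t$. Each receiver that requests $W_k$ decodes it from its first $n_k$ outputs.

For the two-user MAC, BC and IC without feedback, these are the codes of [1].

For $A\subseteq[K]$, let $\mathcal C_A\subseteq\mathbb R_+^K$ be the standard capacity region when only the messages in $A$ are present. That is, $n_k=n$ for $k\in A$, while $n_k=0$ and $M_k=1$ otherwise. These regions are compact, convex, closed downward in $\mathbb R_+^K$, and increasing in $A$. Put $\mathcal C=\mathcal C_{[K]}$.

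### B. Completion Time

**Definition 2.** Fix positive file sizes $\boldsymbol\tau=(\tau_1,\dots,\tau_K)$. A vector $\mathbf d$ is *achievable* if there are constrained codes, indexed by $m\to\infty$, with $\frac1m\log M_k\to\tau_k$, $n_k/m\to d_k$, and vanishing average error probability. The *completion time region* $\mathcal D^*$ is the closure of the set of achievable vectors.

**Definition 3.** Label the messages so that $0=d_0<d_1\le\dots\le d_K$. The vector $\mathbf d$ belongs to the *multi-phase region* $\mathcal D_{\rm mp}$ if
$$
\boldsymbol\tau\in\sum_{p=1}^K(d_p-d_{p-1})\,\mathcal C_{\{p,\dots,K\}}. \tag{1}
$$

The region $\mathcal D_{\rm mp}$ is closed, and it is closed upward. Splitting the files and concatenating standard codes gives $\mathcal D_{\rm mp}\subseteq\mathcal D^*$. For the two-user DM-MAC, Theorems 1 and 2 of [1] amount to the equality $\mathcal D^*=\mathcal D_{\rm mp}$.

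**Definition 4.** A configuration with one receiver has a *carry-over pattern* if there are distinct messages $a,b,c$ and transmitters $\alpha,\beta,\phi$, possibly with $\phi=\alpha$, such that

1. $\alpha$ knows $a$ but not $b$;
2. $\beta$ knows $b$ but not $a$;
3. $\phi$ has feedback, does not know $b$, and knows some message other than $c$.

**Theorem 1.** *A configuration satisfies $\mathcal D^*=\mathcal D_{\rm mp}$ for every channel and every $\boldsymbol\tau$ if and only if at least one of the following holds:*

*(a) there is one receiver and no carry-over pattern;*

*(b) there are two messages, each requested by exactly one receiver;*

*(c) every transmitter knows all messages and every receiver requests all messages.*

The proof occupies Sections III and IV. Whenever we prove $\mathcal D^*\subseteq\mathcal D_{\rm mp}$, we start from codes achieving $\mathbf d$. After relabeling and passing to a subsequence, we may assume $n_1\le\dots\le n_K$.

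### C. Two Tools

A *rank function* is a nondecreasing submodular function $f$ on the subsets of $[K]$ with $f(\emptyset)=0$. Its polymatroid is $\mathcal P(f)=\{\mathbf r\ge0:r(\Omega)\le f(\Omega)\text{ for all }\Omega\}$.

**Lemma 1** ([15, Ch. 44]). *For rank functions $f$ and $g$, $\mathcal P(f+g)=\mathcal P(f)+\mathcal P(g)$.*

The second tool is a form of dependence balance [10], [11]. Let $V_1,\dots,V_L$, $L\ge2$, be independent. Reveal finitely many functions of them, one at a time. Depending on the realized history, label the next revealed variable $Z$ in one of three ways:

- *Free*, which is always permitted.
- *Local*, which is permitted if $Z$ is equivalent to a tuple $(Z^1,\dots,Z^L)$ with each $Z^l$ a function of $V_l$ and the history.
- *Checked*, which is permitted if in addition $\sum_lZ^l=0$ in an abelian group.

Let $H_{\rm free},H_{\rm loc},H_{\rm chk}$ be the expected totals, over the steps with each label, of the entropy of $Z$ given the realized history.

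**Lemma 2.** $H_{\rm chk}\le(L-1)H_{\rm free}$.

*Proof:* The quantity $\sum_lH(V_l|\text{history})-H(V_1,\dots,V_L|\text{history})$ starts at zero and is never negative. Conditionally on the realized history, revealing $Z$ changes it by $H(Z)-\sum_lI(V_l;Z)$. This is at most $H(Z)$ in a free step. In a local step it is at most $H(Z)-\sum_lH(Z^l)\le0$.

In a checked step, any one component is determined by the others. Hence $H(Z)\le(1-1/L)\sum_lH(Z^l)$, and the change is at most $-H(Z)/(L-1)$. Take expectations and sum over the steps. ∎

## III. Completion Time Region of a Multi-Access Channel

In this section there is one receiver, with output $Y$.

### A. Optimality of Multi-Phase Operation

The first phase will be treated as a single use of a larger channel, which absorbs any use of feedback within it. In the later phases, the absence of a carry-over pattern lets us replace feedback by superposition coding.

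**Proposition 1.** *If there is no carry-over pattern, then $\mathcal D^*=\mathcal D_{\rm mp}$.*

*Proof:* Let $f(\Omega)=I(W_\Omega;Y^{n_1}|W_{\Omega^c})$. This is a rank function because the messages are independent. Repeating the first $n_1$ uses of the code, with its feedback restarted each time, gives a DM-MAC with inputs $W_1,\dots,W_K$ and output $Y^{n_1}$. The MAC coding theorem [16, Ch. 4], applied to this channel, yields
$$
\mathcal P(f)\subseteq n_1\mathcal C. \tag{2}
$$

Now fix $t>n_1$, and let $A$ be the set of active messages. We will construct a rank function $g_t$ with
$$
I(W_\Omega;Y_t|W_{\Omega^c},Y^{t-1})\le g_t(\Omega)\quad\text{for all }\Omega,\qquad \mathcal P(g_t)\subseteq\mathcal C_A. \tag{3}
$$

*Step 1: Order the transmitters.* Put $S_i'=S_i\cap A$, and note that $1\notin A$. Suppose first that some live transmitter has feedback. Choose one, $\phi$, with $|S'_\phi|$ smallest, and set $B_1=S'_\phi$.

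Every $S_i'$ is comparable with $B_1$ under inclusion. Otherwise $(\alpha,\beta)=(\phi,i)$ would give a carry-over pattern with $c=1$. Any two sets $S'_i,S'_{i'}$ that contain $B_1$ are also comparable. Otherwise we could take $a\in S'_i\setminus S'_{i'}$ and $b\in S'_{i'}\setminus S'_i$, and since $b\notin B_1$ we would again have a pattern with $c=1$.

The distinct sets $S_i'$ containing $B_1$ therefore form a chain $B_1\subset\dots\subset B_h=A$. Let $V_l$ be the tuple of time-$t$ inputs of the transmitters with $S_i'=B_l$. Call the remaining transmitters *lower*. A lower transmitter has $S_i'\subsetneq B_1$, so it has no feedback or is not live. Its input is thus a function of $W_{S_i'}$.

If no live transmitter has feedback, take $h=1$, $B_1=A$ and $V_1$ constant, and call all transmitters lower.

*Step 2: Define the rank function.* Let
$$
Z_\Omega=\big(W_{B_1\setminus\Omega},\,(V_l)_{l:B_l\cap\Omega=\emptyset}\big),\qquad
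g_t(\Omega)=H(Y_t|Z_\Omega)-H(Y_t|Z_\emptyset).
$$
The variable $Z_\Omega$ is a function of $(W_{\Omega^c},Y^{t-1})$, and $Z_\emptyset$ determines all time-$t$ inputs. Since the channel is memoryless, the inequality in (3) follows. Also $g_t$ is nondecreasing and $g_t(\emptyset)=0$.

To check submodularity, suppose first that $\Omega$ and $\Omega'$ both meet $B_1$. The function
$$
H(Y_t|W_{B_1\setminus\Omega})=H(Y_t,W_{B_1\setminus\Omega})-\sum_{k\in B_1\setminus\Omega}H(W_k)
$$
is submodular in $\Omega$. It agrees with $H(Y_t|Z_{\cdot})$ at $\Omega$, $\Omega'$ and $\Omega\cup\Omega'$, and is at least as large at $\Omega\cap\Omega'$. This gives the required inequality.

Otherwise, name the sets so that $\Omega$ misses $B_1$ and misses every $B_l$ that $\Omega'$ misses. This is possible because the $B_l$ form a chain. Then $Z_{\Omega\cup\Omega'}=Z_{\Omega'}$, and the inequality follows from monotonicity.

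*Step 3: Achieve its polymatroid.* We use superposition coding without feedback, based on the joint law of $Z_\emptyset$. For $k\in B_1$, draw independent codebooks with i.i.d. symbols uniform on $[M_k]$. The lower transmitters apply their time-$t$ maps to these codewords symbol by symbol. Then, for $l=1,\dots,h$ and each value of the new messages indexed by $B_l$, draw a codeword from $p(v_l|w_{B_1},v_1,\dots,v_{l-1})$, conditionally on the codewords that this value has already selected. The transmitters with $S'_i=B_l$ send its components.

Consider a message tuple that is wrong exactly on $\Omega\subseteq A$. It shares with the true tuple the codewords corresponding to $Z_\Omega$. Given these, its other codewords follow the conditional law of $Z_\emptyset$ given $Z_\Omega$, independently of the output. By the packing lemma [16, Ch. 3], joint typicality decoding rejects all such tuples if $r(\Omega)<I(Z_\emptyset;Y_t|Z_\Omega)=g_t(\Omega)$. Messages of rate zero are taken constant and cannot be wrong. Scaling the rates and taking the closure completes the proof of (3).

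*Step 4: Combine the bounds.* By Fano's inequality and (3), for every $\Omega$,
$$
\sum_{k\in\Omega}\log M_k\le f(\Omega)+\sum_{t=n_1+1}^{n_K}g_t(\Omega)+o(m).
$$
Thus a vector $m\boldsymbol\tau-o(m)$ lies in $\mathcal P(f+\sum_tg_t)$. By Lemma 1, (2), (3) and convexity, it lies in $\sum_p(n_p-n_{p-1})\mathcal C_{\{p,\dots,K\}}$, where $n_0=0$. Divide by $m$ and use compactness to obtain (1). ∎

Proposition 1 covers arbitrary message sharing without feedback. It also covers arbitrary feedback when $K=2$ or when the sets $S_i$ are nested. For the ordinary MAC it gives a single-letter formula.

**Corollary 1.** *For a $K$-user DM-MAC without feedback, a vector with $d_1\le\dots\le d_K$ is in $\mathcal D^*$ if and only if*
$$
\tau(\Omega)\le\sum_{p=1}^K(d_p-d_{p-1})\,I_p(X_\Omega;Y|X_{\Omega^c},Q)\qquad\text{for all }\Omega\subseteq[K],
$$
*for some $K$ input distributions. Under the $p$th distribution, which defines $I_p$, the inputs are independent given $Q$, and $X_1,\dots,X_{p-1}$ are functions of $Q$.*

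*Proof:* By the MAC capacity theorem, $\mathcal C_{\{p,\dots,K\}}$ is the union of the corresponding polymatroids, with the predetermined inputs absorbed into $Q$. Apply Proposition 1 and Lemma 1. ∎

### B. Failure in the Presence of a Carry-over Pattern

The following conventions are used here and in Proposition 5. Words are binary vectors, added modulo 2. A *shared* input is the sum of words supplied by all transmitters, so that any one of them can set it while the others send zeros. Widths, file sizes and entropies are measured in *units* of 300 bits. We put $\delta=0.01$, which is three bits.

Every receiver observes a shared two-bit *control word*. Its first bit selects mode 0 or mode 1 for the current channel use. Its second bit delivers all messages other than three designated ones, $a,b,c$, during the first unit of time. These other messages have size $1/K$ bit each and are assigned the same completion time as $a$. For a standard code, $\theta$ denotes the expected fraction of uses in mode 0. Bounds involving $\theta$ extend to the capacity region by taking convergent subsequences.

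**Proposition 2.** *If there is a carry-over pattern, then $\mathcal D^*\ne\mathcal D_{\rm mp}$ for some channel and some $\boldsymbol\tau$.*

*Proof:* We use three kinds of links to the receiver:

- A *sum link*, of width 1, outputs $X_\alpha+X_\beta$.
- A *checked link*, of width 4, has inputs $X'_\alpha,X'_\beta,X'_\phi$. It outputs $X'_\beta$ if they sum to zero, and an erasure otherwise.
- A *private link* outputs a word chosen by one transmitter.

The channel depends on which of $\alpha,\beta$ know $c$.

| Case | Mode 0 | Mode 1 | $\tau_c$ |
|---|---|---|---|
| I: both | sum link and checked link | same as mode 0 | $4$ |
| II: exactly one | sum link, and private link of width 20 from the one that knows $c$ | checked link, and private link of width 20 from the other | $20$ |
| III: neither | sum link, and private link of width $1/2$ from a transmitter that knows $c$ | checked link | $1/2$ |

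Take $\tau_a=\tau_b=1$. In Case II, add 5 to whichever of these two files belongs to the owner of the mode-1 private link. The totals $\tau_a+\tau_b+\tau_c$ are then $6$, $27$ and $2.5$.

The times $d_c=1$, $d_a=d_b=5/4$ are achievable. Use mode 0 until time 1, sending one unit each of $a$ and $b$ over the sum link. Meanwhile send $c$ over the private link. In Case I, send it instead over the checked link, with $X'_\alpha=X'_\beta$ and $X'_\phi=0$.

Then use mode 1 for time $1/4$. On the checked link, $\alpha$ and $\beta$ repeat their sum-link words, and $\phi$, which is still live, sends the sums it received as feedback. Every check succeeds, and the receiver recovers both words. In Case II the private link carries the five additional units.

Now consider multi-phase operation with these times. In the first phase $r_c\ge\tau_c$. Given all messages except $c$ and the past outputs, the input of a transmitter that does not know $c$ is determined. Fano's inequality therefore gives
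$$
r_c\le\delta+21\theta+4(1-\theta)\quad\text{(Case II)},\qquad r_c\le\delta+\theta/2\quad\text{(Case III)},
$$
where $\delta$ covers the control word and the erasure flag. Hence $1-\theta\le0.06$ in Case II and $1-\theta\le0.02$ in Case III. The output entropy then bounds the total delivered in the first phase by
$$
5+\delta=5.01,\qquad 21+3(0.06)+\delta=21.19,\qquad 1.5+2.5(0.02)+\delta=1.56,
$$
in the three cases.

For a code used in the second phase, condition on all messages except $a,b$, and apply Lemma 2 to $(W_a,W_b)$. At each use, first reveal the control word and the flag, and then the link outputs. An unerased output of the checked link is a checked step, because $X'_\alpha+X'_\phi$ depends only on $W_a$ and the history, and $X'_\beta$ only on $W_b$ and the history. The private links of Case II are local. Label everything else free.

The output entropy is then at most $2H_{\rm free}+H_{\rm loc}$. So $r_a+r_b$ is at most $2.02$, $22.02$ and $3.02$ in the three cases. The second phase has length $1/4$, and the two phases together deliver at most
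$$
5.515<6,\qquad 26.695<27,\qquad 2.315<2.5.
$$
Thus $\mathbf d\notin\mathcal D_{\rm mp}$. ∎

## IV. Completion Time Region of Channels with Several Receivers

### A. Optimality of Multi-Phase Operation

**Proposition 3.** *Under condition (b) or (c) of Theorem 1, $\mathcal D^*=\mathcal D_{\rm mp}$.*

*Proof:* Assume (b), and let $Y_k$ be the output of the receiver requesting $W_k$. The two receivers may coincide. Treat the first $n_1$ uses of the code as one use of a channel from $(W_1,W_2)$ to $(Y_1^{n_1},Y_2^{n_1})$. Use independent random outer codes, each decoded with the other treated as noise. This shows that
$$
\big(I(W_1;Y_1^{n_1}),\,I(W_2;Y_2^{n_1})\big)\in n_1\mathcal C. \tag{4}
$$

Let $X$ denote the tuple of all inputs. Let $r_2^*$ be the largest value of $I(X;Y_2)$ over distributions in which every transmitter that does not know $W_2$ sends a constant. The transmitters that know $W_2$ can act as one, so $(0,r_2^*)\in\mathcal C_{\{2\}}$. For $t>n_1$, memorylessness gives
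$$
I(W_2;Y_{2,t}|Y_2^{t-1})\le I(X_t;Y_{2,t})\le r_2^*.
$$
By Fano's inequality,
$$
m\tau_1\le I(W_1;Y_1^{n_1})+o(m),\qquad m\tau_2\le I(W_2;Y_2^{n_1})+(n_2-n_1)r_2^*+o(m).
$$
Together with (4), this gives (1).

Assume (c), and let $C_0$ be the capacity for one message common to all terminals. Since messages can be merged and split, $\mathcal C_A$ consists of the nonnegative vectors supported on $A$ with $r(A)\le C_0$. Truncate the code at $n_p$, and fix $W_{p+1},\dots,W_K$ at values for which the error probability is at most its average. This shows that $\sum_{k\le p}\tau_k\le C_0d_p$ for every $p$. Sending the files one after another therefore satisfies (1). ∎

**Corollary 2.** *Consider any two-user discrete memoryless MAC, BC or IC with private messages and any pattern of output feedback. A pair with $d_1\le d_2$ is in $\mathcal D^*$ if and only if*
$$
\big(\tau_1,\,[\tau_2-(d_2-d_1)r_2^*]^+\big)\in d_1\mathcal C. \tag{5}
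$$
*The case $d_2\le d_1$ is symmetric.*

*Proof:* This is (1) with $\mathcal C_{\{2\}}=\{0\}\times[0,r_2^*]$. ∎

Formula (5) holds whether or not a single-letter expression for $\mathcal C$ is known. When one is known, the region becomes explicit.

**Corollary 3.** *Let $Y=X_1+X_2+Z$ with $Z\sim\mathcal N(0,1)$ and feedback to both users. Let the expected power of user $k$, averaged over each phase, be at most $P_k$. A pair with $d_1\le d_2$ is in $\mathcal D^*$ if and only if, for some $\varrho\in[0,1]$,*
$$
\begin{aligned}
\tau_1&\le d_1\gamma\big((1-\varrho^2)P_1\big),\\
\tau_2&\le d_1\gamma\big((1-\varrho^2)P_2\big)+(d_2-d_1)\gamma(P_2),\\
\tau_1+\tau_2&\le d_1\gamma\big(P_1+P_2+2\varrho\sqrt{P_1P_2}\big)+(d_2-d_1)\gamma(P_2).
\end{aligned}
$$

*Proof:* Ozarow [17] showed that $\mathcal C$ is the set of $\boldsymbol\tau\ge0$ satisfying these inequalities with $d_1=d_2=1$ for some $\varrho$. Concatenation achieves (5) with $r_2^*=\gamma(P_2)$.

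For the converse, repeat the proof of Proposition 3. By the law of large numbers, the outer codes in (4) can be chosen to exceed the power limits by an arbitrarily small amount. Ozarow's region is continuous in the powers, so (4) remains valid. By concavity of $\gamma$, the second phase contributes at most $(n_2-n_1)\gamma(P_2)$. Substituting $\mathcal C$ into (5) gives the result. ∎

### B. Failure in the Remaining Configurations

**Proposition 4.** *If some message has two or more receivers and (c) fails, then $\mathcal D^*\ne\mathcal D_{\rm mp}$ for some channel and some $\boldsymbol\tau$.*

*Proof:* Let $a$ have two or more receivers. Since (c) fails, some message $c$ differs from $a$ in its set of transmitters or its set of receivers. If every receiver of $a$ requests $c$, then $c$ also has two receivers, and the names may be exchanged. We can therefore arrange that one of the following holds:

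(i) some receiver $j$ of $a$ does not request $c$;

(ii) $a$ and $c$ have the same receivers, and some transmitter $i$ knows $c$ but not $a$.

In case (ii), let $j$ be any receiver of $a$.

All receivers other than $j$ observe the same shared two-bit word. Receiver $j$ observes a separate shared bit. In case (ii), it also has a private two-bit link from transmitter $i$. Let $\tau_a=\tau_c=2$ bits, and let the other files have total size $\eta<1/2$ bit.

Send the other files first, over both shared links, in time $\eta$. In the next unit of time, send $c$ over the two-bit links and half of $a$ over the one-bit link. In the last unit, send all of $a$ over the shared two-bit link and its other half over the one-bit link. This achieves $d_a=2+\eta$ and $d_k=1+\eta$ for $k\ne a$.

In multi-phase operation, the common two-bit output gives $r_a+r_c\le2$. So the first phase delivers at most $2\eta$ of $a$. In the second phase $r_a\le1$, because in case (ii) transmitter $i$ is no longer live. The total is $1+2\eta<2$. ∎

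The last construction uses two oppositely oriented semi-deterministic broadcast components, a type of channel studied in [9]. We add wide links that force the order in which the components are used.

**Proposition 5.** *Suppose that $K\ge3$, there are at least two receivers, and each message has exactly one receiver. Then $\mathcal D^*\ne\mathcal D_{\rm mp}$ for some channel and some $\boldsymbol\tau$.*

*Proof:* Choose distinct messages $a,b,c$ such that the receiver of $b$ requests neither $a$ nor $c$. Use the conventions of Section III-B. There are shared inputs $X,X',V,V'$ of widths $1,1,10,20$. At each use, an independent fair bit $G$ is drawn. Every receiver observes $G$ and the control word $Q$. In addition, the receiver of $b$ observes $Y_2$ and all others observe $Y_1$, where
$$
\begin{array}{lll}
\text{mode 0:}&Y_1=(X,V),&Y_2=X'+GX,\\
\text{mode 1:}&Y_1=X'+GX,&Y_2=(X,V').
\end{array}
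$$

Let $(\tau_a,\tau_b,\tau_c)=(2,21,10)$. Split $a$ into parts $a_1,a_2$ of size 1, and $b$ into parts $b_1,b_2$ of sizes 1 and 20. Use mode 0 for one unit of time with $(X,X',V)=(a_1,b_1,c)$. Then use mode 1 for one unit with $(X,X',V')=(a_1,a_2,b_2)$. All receivers learn $a_1$ and cancel it. Thus $d_c=1$, $d_a=d_b=2$ is achievable, without feedback or cooperation.

We next bound $\mathcal C$, allowing any feedback and any message sharing. Put
$$
R_1=r_a+r_c,\quad R_2=r_b,\quad s_1=R_1-10\theta,\quad s_2=R_2-20(1-\theta).
$$
We claim that
$$
s_1,s_2\le1+\delta,\qquad s_1+2s_2\le3-\theta+2\delta,\qquad 2s_1+s_2\le2+\theta+2\delta. \tag{6}
$$
The first two bounds follow from the widths of the outputs.

For the third, we use the standard device of giving one receiver both outputs. At time $t$, let $U$ consist of $W_b$ and all past outputs. The bit $G$ is independent of the messages, the past and the current inputs. By Fano's inequality, $R_2$ and $R_1$ are at most the time averages of
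$$
I(U;Q)+I(U;Y_2|Q,G)\qquad\text{and}\qquad H(Q|U)+H(Y_1,Y_2|U,Q,G),
$$
respectively. So $R_1+2R_2$ is at most $2\delta$ plus the time average of
$$
2H(Y_2|Q,G)+H(Y_1,Y_2|U,Q,G)-2H(Y_2|U,Q,G). \tag{7}
$$

Condition on a value of $Q$. In mode 0,
$$
2H(Y_2|U,G)=H(X'|U)+H(X+X'|U)\ge H(X,X'|U),
$$
so (7) is at most $2+10$. In mode 1 it is at most $2\cdot21+1$. Hence $R_1+2R_2\le12\theta+43(1-\theta)+2\delta$, which is the third bound. Exchanging the roles of the receivers gives $2R_1+R_2\le23\theta+22(1-\theta)+2\delta$, which is the fourth.

Suppose that multi-phase operation meets the completion times. Let $\theta$ and $\theta'$ be the mode-0 fractions in the two phases. Since $2s_1+s_2=2R_1+R_2-20$, the values of $2s_1+s_2$ in the two phases must sum to $2\cdot12+21-40=5$.

Delivery of $c$ requires $10\le10\theta+1+\delta$, so $1-\theta\le0.101$. Delivery of $b$ requires $21\le20(2-\theta-\theta')+2+2\delta$, so $\theta'\le0.152$. In the first phase, write $2s_1+s_2=\frac32s_1+\frac12(s_1+2s_2)$. In the second, use the last bound of (6). The sum is at most
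$$
\tfrac32(1.01)+\tfrac12(2.121)+2.172<4.75,
$$
a contradiction. ∎

*Proof of Theorem 1:* Propositions 1 and 3 give sufficiency. Suppose that (a), (b) and (c) all fail. If there is one receiver, Proposition 2 applies. If some message has several receivers, Proposition 4 applies. Otherwise there are at least two receivers and each message has exactly one. Then $K\ge2$, and $K\ne2$ because (b) fails. So Proposition 5 applies. ∎

## V. The Loss of Multi-Phase Operation with Many Users

The examples above show that a loss exists. We now show that it can be large in each of the three standard families.

**Theorem 2.** *Consider any one of the following families of discrete memoryless channels with private messages: BCs without feedback, ICs without feedback, and MACs with feedback to all users. For every $1\le\rho<e$, there are a number of users $K$, a channel in the family, file sizes $\boldsymbol\tau$ and a vector $\mathbf d\in\mathcal D^*$ such that $\rho\mathbf d\notin\mathcal D_{\rm mp}$.*

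The channels have modes $1,\dots,J$ and groups of users $1,\dots,J$. Group $i$ needs every one of the first $i$ modes. A joint code passes through the modes once, whereas independent codes must revisit the early modes in later phases.

**Lemma 3.** *Let $0=T_0<T_1<\dots<T_J$ be integers, $\ell_j=T_j-T_{j-1}$, and $\epsilon>0$. Each of the three families contains a channel whose users form $J$ groups and have a common file size $\tau_0$, with the following properties.*

1. *It is achievable for every user of group $i$ to finish at time $T_i$, simultaneously for all $i$.*
2. *For each $i$, there is a fixed weighted average $\bar r_i$ of the rates in group $i$ such that every $\mathbf r\in\mathcal C$ admits a probability vector $(\theta_1,\dots,\theta_J)$ with*
$$
\bar r_i/\tau_0\le\theta_j/\ell_j+\epsilon\qquad\text{for all }j\le i\le J. \tag{8}
$$

*Proof:* See Appendices A and B. ∎

*Proof of Theorem 2:* The calculation adapts the linear programming lower bound for online bidding in [14]. Choose a rational $\lambda>1$ close to 1, and then $J$ large, so that
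$$
\frac{\rho\,(\lambda-1+1/J)}{e\ln\lambda}<1. \tag{9}
$$
Take integers $T_j=T_1\lambda^{j-1}$. Let the channel and $\mathbf d$ be given by Lemma 3, with $\epsilon$ to be chosen.

Suppose that $\rho\mathbf d\in\mathcal D_{\rm mp}$. Phase $p$ has length $\rho\ell_p$ and a probability vector $\theta^{(p)}$ as in (8). Define
$$
x_{p,i}=\rho\ell_p\min_{j\le i}\frac{\theta^{(p)}_j}{\ell_j},\qquad x_{p,J+1}=0,\qquad y_{p,j}=x_{p,j}-x_{p,j+1}\ge0.
$$
Then $\sum_jy_{p,j}T_j=\sum_jx_{p,j}\ell_j\le\rho\ell_p$. Since group $i$ finishes by the end of phase $i$, (8) gives
$$
1-\epsilon\rho T_J\le\sum_{p\le i}x_{p,i}=\sum_{p\le i\le j}y_{p,j}.
$$
Sum over $i$. The inequality $ex\le e^x$ gives $j-p+1\le\lambda T_j/(T_p\,e\ln\lambda)$, and therefore
$$
J(1-\epsilon\rho T_J)\le\sum_{p\le j}(j-p+1)y_{p,j}
\le\frac{\rho\lambda}{e\ln\lambda}\sum_p\frac{\ell_p}{T_p}
=\frac{\rho\,(1+J(\lambda-1))}{e\ln\lambda}.
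$$
For small $\epsilon$, this contradicts (9). ∎

*Remark 1.* For the two families without feedback, Theorem 2 cannot be extended to $\rho=e$. This follows from a continuous form of the folklore geometric strategy described in [14]. Let $\mathbf d$ be achievable and $s>0$. Truncate the code at time $ms$ and fix all messages except those with $d_k\le s\le ed_k$. This shows that rates $\tau_k/s$ for these messages form a vector in $\mathcal C_{\{k:\,ed_k\ge s\}}$. Since $\int_{d_k}^{ed_k}(\tau_k/s)\,ds=\tau_k$, averaging over each phase gives $e\mathbf d\in\mathcal D_{\rm mp}$.

## VI. Conclusions and Discussions

### A. Summary

Theorem 1 lists all single-hop configurations in which the phase decomposition of [1] holds for every discrete memoryless channel. Outside this list it fails for some channel, and with many users the loss can approach a factor of $e$. The classification concerns fixed-length codes in which finished transmitters send predetermined symbols. It covers cooperation through messages shared in advance. Conferencing links and relays are outside its scope.

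### B. A Three-User Gaussian Interference Channel

Our counterexamples have selectable modes, but failure also occurs in a scalar Gaussian channel. Here the departure of user 3 creates two parallel interference channels, across which joint coding helps as in [8]. Let
$$
Y_1=X_1+2X_2+X_3+Z_1,\qquad Y_2=\sqrt3X_1+X_2+\tfrac12X_3+Z_2,\qquad Y_3=X_3+Z_3.
$$
The noises have unit variance, there is no feedback, and each input has expected per-symbol power at most 4. Take $(4^{\tau_1},4^{\tau_2},4^{\tau_3})=(7,15,5)$.

Gaussian codebooks spanning both phases achieve $\mathbf d=(2,2,1)$. Receiver 3 decodes at time 1, since $\tau_3=\gamma(4)$. Receiver 1 decodes all three messages at time 2. Its MAC conditions on $4^{\tau(\Omega)}$, for $\Omega=1,2,3,12,13,23,123$, read
$$
7\le25,\quad15\le289,\quad5\le5,\quad105\le441,\quad35\le45,\quad75\le357,\quad525\le525.
$$
Receiver 2 decodes messages 1 and 2, treating $X_3$ as noise. Its conditions are $7\le91$, $15\le15$ and $105\le153$. Hence $\mathbf d\in\mathcal D^*$.

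With any standard code, receiver 1 can remove $X_1$ and form $X_2+\frac12X_3+\frac12Z_1$. Adding $\sqrt3X_1$ and independent noise of variance $3/4$ simulates $Y_2$, so it can decode $W_2$. It can then simulate $Y_3$ and decode $W_3$. The sum rate in the first phase is thus at most $\gamma(24)$.

In the second phase $X_3$ is known, and receiver 2 can similarly decode both remaining messages. The sum rate there is at most $\gamma(16)$. Since $25\cdot17<525$, we conclude that $\mathbf d\notin\mathcal D_{\rm mp}$.

## Appendix A: Proof of Lemma 3 for the MAC with Feedback

The following setup is common to both appendices. Let $\mathbb F$ be a field of size $q\ge J$, and take logarithms to base $q$. Let $\Lambda$ be a common multiple of the $\ell_j$, and put $\tau_0=\Lambda$. At each channel use, one designated transmitter selects a mode $j\in[J]$, which all receivers observe. A use in mode $j$ consists of $\Lambda/\ell_j$ *slots*. In each slot there is one input $X_v\in\mathbb F$ for each user $v$. Group $i$ produces no output in modes $j>i$.

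For achievability, we run the modes in increasing order, with mode $j$ lasting $m\ell_j$ uses, that is, $m\Lambda$ slots. It then suffices to deliver one symbol for each user of group $i$ using one slot of each mode $1,\dots,i$.

For the converse, take a standard code of length $n$. Let $\theta_j$ be the expected fraction of uses in mode $j$, and let $N_j=n\theta_j\Lambda/\ell_j$ be the expected number of mode-$j$ slots. There are at most $n\Lambda$ slots in all. Our bounds pass to $\mathcal C$ along convergent subsequences of $(\theta_j)$.

*The channel.* Fix $L\ge2$. The users of group $i$ are the points of $\Gamma=[L]^{i-1}$. In a slot of mode $j<i$, the receiver obtains the sum of the inputs along every line of $\Gamma$ in direction $j$. In a slot of mode $i$, it obtains the whole array $(X_v)_{v\in\Gamma}$ if all line sums in all directions vanish, and an erasure otherwise.

*Achievability.* In modes $1,\dots,i-1$, the users repeat their data array $D$. Through feedback, all of them learn its line sums. Let $D'$ be an array with the same line sums, chosen by a fixed rule from these sums alone. In mode $i$ the users send $D-D'$. The check succeeds, and the receiver recovers $D$.

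*Converse.* Fix $i$ and condition on all messages outside group $i$. The past modes and group-$i$ outputs then determine the whole past output. At each use, first reveal the mode and the erasure flags of group $i$. These have entropy at most $\kappa=\Lambda\log(2J)$. Then reveal the rest of the group's output. Let $H_j$ be the expected total conditional entropy of these second steps in mode $j$.

We have $H_j\le|\Gamma|N_j/L$ for $j<i$, and $H_i\le|\Gamma|N_i$. By Fano's inequality,
$$
\sum_{v\in\Gamma}\log M_v\le n\kappa+|\Gamma|\,n\Lambda/L+H_i+o(n). \tag{10}
$$

Fix $j<i$, and apply Lemma 2 with $V_l$ the messages on the hyperplane $\{v:v_j=l\}$. A line in a direction other than $j$ lies in one such hyperplane, so the outputs in the corresponding modes are local. The unerased outputs in mode $i$ are checked, since the $L$ hyperplane arrays sum to zero. Label the mode-$j$ outputs, the modes and the flags free. Then
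$$
H_i\le(L-1)(H_j+n\kappa)\le|\Gamma|N_j+(L-1)n\kappa.
$$

Substitute into (10) and divide by $n\Lambda|\Gamma|$, noting that $|\Gamma|\ge L$ when $i\ge2$. For $j=i$, use $H_i\le|\Gamma|N_i$ instead. We obtain (8) for the uniform average, with error $1/L+\log(2J)$. This is less than $\epsilon$ when $L$ and $q$ are large. ∎

## Appendix B: Proof of Lemma 3 for the BC and the IC

We first record a finite-field form of the aligned images argument [12], [13].

**Lemma 4.** *Let $A_t\in\mathbb F^h$ and $X_t\in\mathbb F$, $t\in[N]$, have any joint law, and let $Z_t\in\mathbb F$ be a function of $A_t$. Let $G_1,\dots,G_N$ be i.i.d. uniform on $\mathbb F^h$ and independent of these variables. If $Y_t=X_t+\langle G_t,A_t\rangle$, then $H(Y^N|G^N)\ge H(Z^N)-N\log2$.*

*Proof:* For each $z$ in the support of $Z^N$, draw an independent sample of $(A^N,X^N)$ from its conditional law given $Z^N=z$. Call this table $U$. We may generate the inputs by looking up $Z^N$ in $U$.

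Fix $U$. If $z'$ differs from $z$ in $k$ positions, their table entries have different $A_t$ in those positions. They therefore give the same output with probability at most $q^{-k}$. The expected number of $z'$ giving the same output as $z$ is at most $\sum_k\binom Nk(q-1)^kq^{-k}\le2^N$. By Jensen's inequality, $H(Z^N|Y^N,G^N,U)\le N\log2$. The claim follows from $H(Y^N|G^N)\ge I(Z^N;Y^N|G^N,U)$. ∎

*The channel.* We use a product of trees of the kind studied in [13], and add modes that provide side information. Let $\mathcal T$ be the set of strings of lengths $1,\dots,L$ over an alphabet of size $\nu$. The users of group $i$ are the tuples $v=(v_2,\dots,v_i)\in\mathcal T^{i-1}$. For $2\le j\le i$, let $\mathrm{An}_j(v)$ be the set of users obtained by replacing $v_j$ with a nonempty proper prefix. Put $\mathrm{An}(v)=\bigcup_j\mathrm{An}_j(v)$.

In a slot of mode 1, receiver $v$ obtains
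$$
Y_v=X_v+\sum_{u\in\mathrm{An}(v)}G_{v,u}X_u,
$$
together with its coefficients $G_{v,u}$. All coefficients are independent and uniform on $\mathbb F$. In a slot of mode $j$ with $2\le j\le i$, it obtains $(X_u)_{u\in\mathrm{An}_j(v)}$.

This is a BC if one transmitter controls all inputs, and an IC if each user controls its own. We prove achievability for the IC and the converse for the BC, which covers both.

*Achievability.* Each user of group $i$ repeats its data symbol in modes $1,\dots,i$. Its receiver learns all interfering symbols in modes $2,\dots,i$ and cancels them.

*Converse.* Group 1 has one user, whose message satisfies $\log M\le n\log J+N_1+o(n)$. Now let $i\ge2$. Define $\bar r_i$ as the mean rate of a random user whose coordinates are independent, each with uniform length and uniform letters.

Fix $2\le j\le i$. Choose the coordinates other than $j$ at random in this way, and choose a uniform string $z$ of length $L$. Let $v^l$ be the user with these other coordinates and with $j$th coordinate $z_1\cdots z_l$. For each fixed chain $v^1,\dots,v^L$, define the following:

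- $U_l=(W_{v^l},\dots,W_{v^L})$, with $U_{L+1}$ empty.
- $\mathbf Y_l$ is the sequence of mode-1 symbols received by $v^l$.
- $\Sigma_l$ consists of the mode sequence, the mode-$j$ inputs of $v^1,\dots,v^{l-1}$, and all inputs of the users in $\mathrm{An}_{j'}(v^{l'})$, for every $j'\ne j$ and $l'\le L$.

Let $G$ collect all coefficients, drawn in advance for all potential slots. It is independent of the messages and inputs.

Receiver $v^l$ observes a function of $(\mathbf Y_l,\Sigma_l,G)$. With $h_l=H(\mathbf Y_l|\Sigma_l,U_l,G)$, Fano's inequality gives
$$
\log M_{v^l}\le I(U_l;\Sigma_l)+H(\mathbf Y_l|\Sigma_l,U_{l+1},G)-h_l+o(n). \tag{11}
$$

For $l<L$ we have $H(\Sigma_{l+1}|\Sigma_l)\le N_j$. Condition on $\Sigma_{l+1}$, on $U_{l+1}$, and on all coefficients except those of $v^{l+1}$. Each symbol of $\mathbf Y_l$ is then a function of the same-slot inputs of $v^1,\dots,v^l$, all of which belong to $\mathrm{An}(v^{l+1})$. Lemma 4 yields
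$$
H(\mathbf Y_l|\Sigma_l,U_{l+1},G)\le N_j+h_{l+1}+n\Lambda\log2.
$$
For $l=L$, the left side is at most $n\Lambda$. Summing (11) over $l$, the terms $h_l$ telescope, and
$$
\sum_{l=1}^L\log M_{v^l}\le\sum_{l=1}^LI(U_l;\Sigma_l)+LN_j+n\Lambda+Ln\Lambda\log2+o(n). \tag{12}
$$

It remains to show that the side information says little about the chain's own messages. Fix $l$. Condition on the whole choice of chain except $z_l$ and the last letter of each coordinate other than $j$. These $i-1$ letters form a vector $\xi$, uniform over $\nu^{i-1}$ values. Different values of $\xi$ give disjoint sets $\{v^l,\dots,v^L\}$, so the variables $U_l(\xi)$ are independent.

At most $JL^2$ users contribute inputs to $\Sigma_l$. The index of each of them does not involve at least one of the letters of $\xi$. So, as $\xi$ varies, at most $JL^2\nu^{i-2}$ users occur. Let $\bar\Sigma$ consist of the mode sequence and all inputs of these users. By independence,
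$$
\sum_\xi I\big(U_l(\xi);\Sigma_l(\xi)\big)\le\sum_\xi I\big(U_l(\xi);\bar\Sigma\big)\le H(\bar\Sigma)\le2n\Lambda JL^2\nu^{i-2}.
$$
The mean of $I(U_l;\Sigma_l)$ over chains is therefore at most $2n\Lambda JL^2/\nu$.

Average (12) over chains and divide by $n\Lambda L$. This gives (8) for $2\le j\le i$. For $j=1$, use (11) in any one direction together with $H(\mathbf Y_l|\Sigma_l)\le N_1$, and average in the same way. In all cases, including group 1, the error is at most
$$
\frac1L+\log_q(2J)+\frac{2JL^2}{\nu}.
$$
Choosing $L$ large, and then $\nu$ and $q$ large, makes it less than $\epsilon$. ∎
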